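\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,latexsym}
\usepackage{natbib}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ci}{\mathrel{\perp\!\!\!\perp}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\begin{trivlist}\item[] \mbox{\textit{Proof.}}}
{\hfill$\Box$ \end{trivlist}}
\begin{document}
\title{Log-mean linear inequalities and\\ latent variable models for binary data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\small
Bidirected graph models are usually justified by generating processes with latent variables. Such processes also impose inequality constraints, which have no known general explicit description. We show that, in the log-mean linear parameterization for binary data, the latent variable model lies between two translates of an explicit polyhedral cone, and that the translates differ only in the main effects. The cone is defined by Finner's inequalities, which therefore imply every linear inequality valid for the model. Translating the main effects amounts to under-reporting. We deduce that a fixed amount of under-reporting gives a generating process to every distribution of a bidirected graph model if and only if the graph is chordal. For every tree we determine the critical reporting probability up to a logarithmic factor, and we show that both bounds are attained.
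\end{abstract}

\section{Introduction}
The usual explanation for a pattern of marginal independencies is that the observed variables respond to independent unobserved causes, each acting on only some of them. A bidirected graph model \citep{cw:1993,ric:2003,dr:2008} keeps the independencies implied by this explanation and discards the latent variables. It is natural to ask what is lost in this step. \citet{evans:2018} showed that no equality constraint is lost when the observed variables are discrete. Inequality constraints are lost, and already for the chain on four nodes they include Bell's inequalities \citep{fritz:2012}. The latent variable model is semialgebraic \citep{rgw:2018}, and it is the limit of an infinite hierarchy of relaxations \citep{nw:2020}. Several explicit necessary conditions are also available, among them the inequalities of \citet{finner:1992}; see \citet{renou:2019}. To our knowledge, however, no explicit family of inequalities has been shown to come within a bounded distance of the model for all graphs, on a scale that keeps track of small probabilities.

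In this paper we obtain such a description for binary data. We use the log-mean linear parameterization, which \citet{rll:2013} introduced to make the equality constraints linear, and show that it also makes the inequality constraints linear, up to a shift of the main effects. The same holds for the parameter space itself, whose shape those authors identified as an obstacle to Bayesian inference. The shift has a concrete meaning: each occurrence of an event is recorded only with probability $t$. We prove that some $t>0$ turns every distribution of a bidirected graph model into one with a generating process exactly when the graph is chordal. For a tree the critical value of $t$ is $m^{-1+o(1)}$, where $m$ counts the connected sets on the smaller side of a best-balanced edge.

The closest earlier result concerns Gaussian variables: \citet{dy:2010} showed that linear latent variable models produce all covariance matrices with a given zero pattern exactly when the graph is chordal and each clique has its own latent variables. For binary variables the exact analogue is false, and our result is the form in which it survives. We borrow three ideas. Linear programming duality was used to show that single inequalities of Finner's type are tight by \citet{fk:1998} and \citet{agm:2013}. Sets closed under entrywise products were studied through their logarithmic cones by \citet{brst:2022}. Finally, latent variables that make a guess, and suppress the outcome when it is wrong, come from work on the detection loophole in Bell experiments; see \citet{massar:2002} and \citet{mp:2003}.

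\section{Preliminaries}
\subsection{The log-mean linear parameter and thinning}
Let $X_V=(X_v)_{v\in V}$ take values in $\{0,1\}^p$, where $V=\{1,\dots,p\}$. Its mean parameter has entries $\mu_D=\pr(X_D=1_D)$, with $\mu_\emptyset=1$. The log-mean linear parameter $\gamma$ and the cell probabilities $\pi_D=\pr(X_D=1_D,X_{V\setminus D}=0_{V\setminus D})$ are determined by
\begin{equation}\label{eq:par}
\log\mu_D=\sum_{E\subseteq D}\gamma_E,\qquad
\pi_D=\sum_{E\supseteq D}(-1)^{|E\setminus D|}\mu_E\qquad(D\subseteq V).
\end{equation}
We use (\ref{eq:par}) to define $\mu$ and $\pi$ for any real vector $\gamma$ with $\gamma_\emptyset=0$. The $\pi_D$ then sum to one, but may be negative. Models consist of strictly positive distributions, and we identify each distribution with its parameter $\gamma$. In constructions we allow auxiliary vectors with empty cells, as long as $\mu_V>0$, so that $\gamma$ is defined.

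If two independent binary vectors are multiplied entry by entry, their mean parameters multiply and their log-mean linear parameters add. An important case is \emph{thinning} with reporting probability $t\in(0,1]$, where each $X_v$ is multiplied by an independent Bernoulli variable of mean $t$. This replaces $\mu_D$ by $t^{|D|}\mu_D$. It is therefore the translation $T_t$ that adds $\log t$ to each main effect $\gamma_{\{v\}}$ and leaves all other interactions unchanged. If $\mu_V>0$ and all reporting probabilities are in $(0,1)$, the thinned distribution is strictly positive.

\subsection{Bidirected graph models and generating processes}
Let $\G$ be a bidirected graph on $V$. A nonempty set of nodes is connected if it induces a connected subgraph, and $N$ denotes the number of connected sets. The model $B(\G)$ consists of the distributions with $X_A\ci X_B$ whenever $A$ and $B$ are disjoint and joined by no edge. Let $S(\G)$ be the $N$-dimensional space of vectors $\gamma$ that vanish outside the connected sets. Equivalently, $\gamma\in S(\G)$ when each $\mu_D$ is the product of the $\mu_C$ over the connected components $C$ of $D$. A distribution is in $B(\G)$ if and only if $\gamma\in S(\G)$; see \citet{dr:2008} and \citet[Theorem~2]{rll:2013}.

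A \emph{latent structure} is a family $\K$ of nonempty sets with union $V$. Its graph $\G$ joins two nodes when some $K\in\K$ contains both. A \emph{generating process} consists of independent variables $U_K$, $K\in\K$, with arbitrary state spaces, and functions $g_v$ of $(U_K)_{K\ni v}$ with values in $[0,1]$. Given the latent variables, the $X_v$ are independent with means $g_v$, so that
\begin{equation}\label{eq:gen}
\mu_D=\Ex\prod_{v\in D}g_v .
\end{equation}
The latent variable model $L(\K)$ is the set of distributions obtained in this way. Clearly $L(\K)\subseteq B(\G)$, and both models are preserved by thinning.

We write $L(\G)$ when $\K$ is the family of cliques, that is, maximal complete sets, of $\G$. This model contains the observed margin of every directed acyclic graph model in which two observed nodes share an ancestor, possibly one of themselves, only if they are adjacent in $\G$. Indeed, each variable can be written as a function of its parents and of an independent noise term, and each noise term affects a complete set of observed nodes.

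\section{Log-mean linear inequalities}\label{sec:ineq}
We begin with the parameter space of $B(\G)$. The inequalities $\mu_D\le\mu_E$, for $E\subseteq D$, are linear in $\gamma$. We denote by $\M(\G)$ the polyhedral cone that they define in $S(\G)$.
\begin{proposition}\label{prop:B}
If $0<t<1/p$, then $T_t\M(\G)\subseteq B(\G)\subseteq\M(\G)$.
\end{proposition}
\begin{proof}
The second inclusion is obvious. If $\gamma\in T_t\M(\G)$, then $\mu_{E\cup\{v\}}\le t\mu_E$ for $v\notin E$. Fix $D$, and let $s_j$ be the sum of the $\mu_E$ with $E\supseteq D$ and $|E\setminus D|=j$. Then $s_{j+1}\le pt\,s_j$, so that $\pi_D=s_0-s_1+s_2-\cdots>0$.
\end{proof}
Latent variables impose further linear inequalities.
\begin{definition}
A packing of $D\subseteq V$ is a vector of weights $y_E\ge0$, indexed by the nonempty subsets of $D$, such that $\sum_{E:E\cap K\ne\emptyset}y_E\le1$ for every $K\in\K$. The Finner cone $\F(\K)$ is the set of $\gamma\in S(\G)$ such that
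\begin{equation}\label{eq:finner}
\log\mu_D\le\sum_{E}y_E\log\mu_E
\end{equation}
for every $D\subseteq V$ and every packing $y$ of $D$.
\end{definition}
The packings of $D$ form a polytope, and only its vertices are needed in (\ref{eq:finner}). Hence $\F(\K)$ is a polyhedral cone, and membership is decided by one linear program for each $D$. Packings with at most one nonzero weight show that $\F(\K)\subseteq\M(\G)$.

The necessity of (\ref{eq:finner}) follows from \citet{finner:1992}. Our main result is that, after a shift of the main effects, these inequalities are also sufficient. The shift does not depend on the distribution, however strong its interactions are; see Appendix~\ref{app:proofs} for a proof.
\begin{theorem}\label{thm:main}
Let $\K$ be a latent structure in which every node belongs to at most $a$ sets and every set has at most $b$ nodes. If $0<t<N^{-ab}$, then
$$
T_t\F(\K)\subseteq L(\K)\subseteq\F(\K).
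$$
\end{theorem}
For bounded $a$ and $b$, the shift is logarithmic in the dimension of the model. We show in \S~\ref{sec:thin} that this order cannot be improved in general. The next corollary gives two consequences in which the shift no longer appears; see Appendix~\ref{app:proofs} for a proof.
\begin{corollary}\label{cor:hull}
Let $\K$ be a latent structure with graph $\G$.
\begin{itemize}
\item[(i)] The closed convex hulls of $L(\K)$ and $B(\G)$ are $\F(\K)$ and $\M(\G)$, respectively.
\item[(ii)] Let $X_V$ have parameter $\gamma\in B(\G)$, and consider the entrywise product of $n$ independent copies of $X_V$. Its distribution is in $L(\K)$ for all large $n$ if $\gamma$ is interior to $\F(\K)$ in $S(\G)$, and for no $n$ if $\gamma\notin\F(\K)$.
\end{itemize}
\end{corollary}
By (i), every inequality $\prod_D\mu_D^{w_D}\le c$ with real exponents that holds on $L(\K)$ is a consequence of (\ref{eq:finner}).

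Log-mean linear models are mostly used with few nonzero interactions. For such models there is also a local sufficient condition, which involves neither $N$ nor $p$; see Appendix~\ref{app:proofs} for a proof.
\begin{proposition}\label{prop:sparse}
Let $\gamma\in S(\G)$, and let $\mathcal{D}_v$ be the family of sets $D\ni v$ with $|D|\ge2$ and $\gamma_D\ne0$. If
$$
\gamma_{\{v\}}+\sum_{D\in\mathcal{D}_v}\{\max(\gamma_D,0)+\log2\}<0\qquad(v\in V),
$$
then $\gamma\in L(\K)$ for every latent structure $\K$ with graph $\G$.
\end{proposition}
In particular, the interactions indexed by connected sets of two or more nodes can jointly take any values in $L(\K)$. Every constraint that distinguishes $L(\K)$ from $B(\G)$ must therefore involve the main effects. It also follows that $L(\K)$ has dimension $N$, which is a special case of the theorem of \citet{evans:2018}.

\section{Generating processes and under-reporting}\label{sec:thin}
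By Proposition~\ref{prop:sparse}, each distribution in $B(\G)$ acquires a generating process when it is thinned enough. We now ask whether one reporting probability serves for the whole model.
\begin{definition}
The threshold $t^*(\K)$ is the supremum of the $t\in(0,1]$ such that $T_tB(\G)\subseteq L(\K)$, and is zero if there is no such $t$. We write $t^*(\G)$ when $\K$ is the family of cliques of $\G$.
\end{definition}
Below the threshold, the hypothesis of latent causes has no observable consequence beyond the marginal independencies. Recall that a graph is chordal if it has no chordless cycle on four or more nodes. The following theorem identifies the structures with a positive threshold; see Appendix~\ref{app:proofs} for a proof.
\begin{theorem}\label{thm:chordal}
For a latent structure $\K$ with graph $\G$, the following are equivalent:
\begin{itemize}
\item[(i)] $t^*(\K)>0$;
\item[(ii)] $\F(\K)=\M(\G)$, that is, $L(\K)$ and $B(\G)$ satisfy the same non-strict linear inequalities in $\gamma$;
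\item[(iii)] $\G$ is chordal and every clique of $\G$ belongs to $\K$.
\end{itemize}
When these conditions hold, $t^*(\K)\ge N^{-ab}$.
\end{theorem}
For trees the threshold can be located much more precisely. Given an edge $\{u,v\}$, let $N_{u|v}$ be the number of connected sets that contain $u$ but not $v$, and put
$$
m=\max_{\{u,v\}}\ \min(N_{u|v},N_{v|u}),
$$
where the maximum is over the edges. The free interactions that involve both $u$ and $v$ form an $N_{u|v}\times N_{v|u}$ array, and $m$ is the side of the largest square that fits in one of these arrays. The next two results are proved in Appendix~\ref{app:proofs}.
\begin{theorem}\label{thm:tree}
For every tree $\G$ with at least two nodes,
$$
\frac1m\le t^*(\G)\le\frac{16\log_2(2m)}{m}.
$$
\end{theorem}
Each bound is attained up to a constant factor.
\begin{proposition}\label{prop:sharp}
\begin{itemize}
\item[(i)] For the chain on $p$ nodes, $m=\lfloor p/2\rfloor$ and $2/p\le t^*(\G)\le\{4+o(1)\}/p$ as $p\to\infty$.
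\item[(ii)] For the tree formed by two adjacent nodes with $k\ge2$ leaves attached to each, $m=2^k$ and $t^*(\G)\ge\lfloor k/2\rfloor/(6m)$.
\end{itemize}
\end{proposition}
For the chain we have $a=b=2$, $N=p(p+1)/2$ and $B(\G)\subseteq\F(\K)$. Part~(i) thus shows that the first inclusion of Theorem~\ref{thm:main} can require $t=O(N^{-1/2})$. For the tree in part~(ii), Theorem~\ref{thm:tree} shows that the threshold is exponentially small in the number of variables.

\section{Application}\label{sec:appl}
\citet{rll:2013} selected the chain $1\leftrightarrow2\leftrightarrow3\leftrightarrow4$ for four psychiatric symptoms, and interpreted it through a latent cause of $X_2$ and $X_3$. Here $m=2$, so Theorem~\ref{thm:tree} gives $t^*(\G)\ge1/2$. The exact value is $2/3$, the constant found by \citet{eberhard:1993} for Bell experiments; see Appendix~\ref{app:details} for details. If each symptom that is present is recorded independently with probability at most $2/3$, then the independencies alone guarantee that a latent interpretation exists.

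Adding the edge $1\leftrightarrow4$ changes this conclusion. Weight $1/3$ on each of the four edges is a packing of $V$, so every generating process satisfies
$$
\mu_V^3\le\mu_{\{1,2\}}\,\mu_{\{2,3\}}\,\mu_{\{3,4\}}\,\mu_{\{1,4\}},
$$
that is,
\begin{equation}\label{eq:cycle}
\sum_{|D|=1}\gamma_D+2\sum_{|D|=2}\gamma_D+3\sum_{|D|\ge3}\gamma_D\le0 .
\end{equation}
For $0<\eta<1$, let $\mu_D=5^{-|D|}\eta$ if $D$ contains an edge and $\mu_D=5^{-|D|}$ otherwise. By Proposition~\ref{prop:B} this is a distribution in $B(\G)$. After thinning, it violates (\ref{eq:cycle}) whenever $\eta<(t/5)^4$. On the cycle, therefore, the latent interpretation remains refutable at every reporting probability.

\section{Discussion}
The log-mean linear parameter is additive under products of independent vectors. This is why the parameter space and the latent variable model are both close to convex cones on this scale. One practical consequence is that any prior supported on the inner polyhedron of Proposition~\ref{prop:B} gives only valid tables, and any prior supported on that of Theorem~\ref{thm:main} gives only tables with a generating process.

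Theorem~\ref{thm:main} does not decide membership between the two translates, and this band is wide when $N$ is large. Corollary~\ref{cor:hull} shows that no further linear inequality can narrow it from outside. Since $L(\K)$ does not depend on how the levels are coded, while $\gamma$ does, both inclusions can be applied under each of the $2^p$ codings. We leave open the order of the threshold for chordal graphs other than trees.

\appendix
\section*{Appendices}
\section{Proofs of technical results}\label{app:proofs}
We need two lemmas. The first is the generalized H\"older inequality of \citet{finner:1992}, stated for probability measures.
\begin{lemma}\label{lem:finner}
Let $h_1,\dots,h_n$ be bounded nonnegative functions of independent variables $U_K$, and let $y_1,\dots,y_n>0$. Suppose that, for each $K$, the $y_j$ for which $h_j$ depends on $U_K$ have sum at most one. Then $\Ex\prod_jh_j^{y_j}\le\prod_j(\Ex h_j)^{y_j}$.
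\end{lemma}
The second lemma underlies all our upper bounds on the threshold of a tree.
\begin{lemma}\label{lem:rare}
Let $\G$ be a tree, and let $P$ be a path with $r\ge2$ nodes and ends $u$ and $v$. Let $A_1,\dots,A_k$ be distinct connected sets with $A_i\cap P=\{u\}$, and let $B_1,\dots,B_k$ be distinct connected sets with $B_j\cap P=\{v\}$. Let $|\theta_{ij}|<1$ and $0<t<t^*(\G)$. Then there are independent variables $W_1,\dots,W_{r-1}$ and functions $\alpha_i(W_1)$, $\beta_j(W_{r-1})$ and $h_l(W_{l-1},W_l)$, $2\le l\le r-1$, all with values in $[0,1]$ and mean $t/2$, such that
$$
\Ex(\alpha_i\,h_2\cdots h_{r-1}\,\beta_j)=(t/2)^r(1+\theta_{ij})\qquad(1\le i,j\le k).
$$
\end{lemma}
\begin{proof}
The sets $A_i\cup P\cup B_j$ are distinct, because $\G$ is a tree. Put $\theta(D)=\theta_{ij}$ if $A_i\cup P\cup B_j$ is a connected component of $D$, and $\theta(D)=0$ if there is no such pair. For $\epsilon>0$, define
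$$
\mu_D=2^{-|D\cap P|}\,\epsilon^{|D\setminus P|}\,\{1+\theta(D)\}.
$$
This vector is multiplicative over connected components. Separating in (\ref{eq:par}) the terms with $E\setminus P=D\setminus P$, we find
$$
\pi_D=\epsilon^{|D\setminus P|}\left[2^{-r}\{1+(-1)^{|P\setminus D|}\theta(D\cup P)\}+O(\epsilon)\right].
$$
For small $\epsilon$ we thus have a distribution in $B(\G)$, and its thinned version has a generating process $(g_w)_{w\in V}$.

Let $W_1,\dots,W_{r-1}$ be the latent variables of the edges of $P$, starting from $u$. Let $h_l$ be the function $g_w$ of the $l$th node of $P$, and set
$$
\alpha_i=(t\epsilon)^{1-|A_i|}\,\Ex\Big(\prod_{w\in A_i}g_w\,\Big|\,W_1\Big).
$$
The product of the $g_w$ over $A_i\setminus\{u\}$ is independent of $W_1$ and has mean $(t\epsilon)^{|A_i|-1}$. Since $g_u\le1$, it follows that $0\le\alpha_i\le1$. Define $\beta_j$ in the same way from $B_j$ and $W_{r-1}$. Apart from the $W_l$, the nodes of $A_i$ and those of $B_j$ use disjoint sets of latent variables. All the stated expectations now follow from (\ref{eq:gen}).
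\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}
For the second inclusion, let $y$ be a packing of $D$ and put $h_E=\prod_{v\in E}g_v$. This function depends only on the $U_K$ with $K\cap E\ne\emptyset$. Every node lies in some $K$, so $\sum_{E\ni v}y_E\le1$. As $g_v\le1$, we obtain $h_D\le\prod_{E:y_E>0}h_E^{y_E}$, and Lemma~\ref{lem:finner} gives (\ref{eq:finner}).

For the first inclusion, let $\gamma\in\F(\K)$, $\lambda=N^{-b}$ and $t_0=\lambda^a$. It suffices to construct a generating process with mean parameter $t_0^{|E|}\mu_E$. Further thinning then gives $T_t\gamma$, together with strict positivity, for every $t<t_0$.

Fix a connected set $D$. By (\ref{eq:finner}), the maximum of $-\sum_Ey_E\log\mu_E$ over the packings of $D$ is $-\log\mu_D$, attained by placing unit weight on $D$. Linear programming duality gives numbers $c_K^D\ge0$, one for each $K$ that meets $D$, such that
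\begin{equation}\label{eq:dual}
\exp\Big(-\sum_{K:K\cap E\ne\emptyset}c_K^D\Big)\le\mu_E\qquad(\emptyset\ne E\subseteq D),
\end{equation}
with equality for $E=D$.

Each latent variable will guess a connected set. For every connected $D$ that meets $K$, let
$$
\pr(U_K=D)=\lambda\exp(-c_K^D).
$$
These probabilities sum to at most $N\lambda\le1$, and $U_K=\emptyset$ with the remaining probability. For $v\in D$ put
$$
a_v(D)=\sum_{K\ni v}\frac1{|K\cap D|}\le a .
$$
Let $s_D\in[0,1]$ be numbers to be chosen below. If all the $U_K$ with $K\ni v$ equal the same set $D$, and $v\in D$, set
$$
g_v=s_D\,t_0\,\lambda^{-a_v(D)}.
$$
Otherwise set $g_v=0$. By the choice of $t_0$, we have $0\le g_v\le1$.

Let $E$ be connected. Adjacent nodes share a latent variable. Hence $\prod_{v\in E}g_v$ vanishes unless all the $U_K$ with $K\cap E\ne\emptyset$ equal one connected set $D\supseteq E$. Therefore
\begin{equation}\label{eq:sum}
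\Ex\prod_{v\in E}g_v=\sum_{D\supseteq E}s_D^{|E|}\,w(D,E),
\end{equation}
where the sum is over connected sets and
\begin{align*}
w(D,E)&=t_0^{|E|}\,\lambda^{\delta(D,E)}\exp\Big(-\sum_{K:K\cap E\ne\emptyset}c_K^D\Big),\\
\delta(D,E)&=\sum_{K:K\cap E\ne\emptyset}\Big(1-\frac{|K\cap E|}{|K\cap D|}\Big).
\end{align*}
For $D=E$ we have $\delta(E,E)=0$ and equality in (\ref{eq:dual}), so $w(E,E)=t_0^{|E|}\mu_E$. For $D\ne E$, the connectedness of $D$ implies that some $K$ meets both $E$ and $D\setminus E$. Then $\delta(D,E)\ge1/b$, and (\ref{eq:dual}) gives $w(D,E)\le w(E,E)/N$.

We can now choose the $s_E$, in order of decreasing cardinality, by
$$
s_E^{|E|}=1-\sum_{D\supsetneq E}s_D^{|E|}\,\frac{w(D,E)}{w(E,E)} .
$$
The sum has fewer than $N$ terms, each in $[0,1/N]$, so $s_E\in[0,1]$. With this choice, (\ref{eq:sum}) equals $t_0^{|E|}\mu_E$ for every connected $E$. The equality extends to all $E$, because both sides are multiplicative over connected components.

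\subsection*{Proof of Corollary~\ref{cor:hull}}
Fix $0<t<N^{-ab}$. The cone $\F(\K)$ is closed, convex and contains $L(\K)$. The origin is in the closure of $L(\K)$, as is seen from independent variables with means tending to one. If $\gamma\in\F(\K)$, then $T_t(n\gamma)\in L(\K)$ for every $n\ge1$. Hence $n^{-1}T_t(n\gamma)$ lies in the closed convex hull of $L(\K)$, and so does its limit $\gamma$. The same argument, with Proposition~\ref{prop:B}, applies to $B(\G)$. This proves (i).

The product in (ii) has parameter $n\gamma$. If $\gamma\notin\F(\K)$, then $n\gamma\notin\F(\K)$. If $\gamma$ is interior, write $n\gamma=T_t(n\gamma')$, where $\gamma'$ is obtained by subtracting $n^{-1}\log t$ from the main effects of $\gamma$. For large $n$ we have $\gamma'\in\F(\K)$, and Theorem~\ref{thm:main} applies.

\subsection*{Proof of Proposition~\ref{prop:sparse}}
We first generate a single interaction, by a standard parity construction; see, for instance, \citet{evans:2021}. Let $D$ be connected with $|D|\ge2$, and let $-1<\theta\le1$. Attach an independent fair sign to each edge of a spanning tree of $D$, storing it in a latent variable shared by the two ends. For $v\in D$, let $Y_v$ be the product of the signs at $v$. At one chosen node, multiply also by an independent sign of mean $\theta$.

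The product of the $Y_v$ has mean zero over every nonempty proper subset of $D$, and mean $\theta$ over $D$. Put $X_v=(1+Y_v)/2$ for $v\in D$ and $X_v=1$ elsewhere. Then $\mu_E=2^{-|E\cap D|}$, multiplied by $1+\theta$ when $E\supseteq D$. The parameter of this vector has main effects $-\log2$ on $D$, the entry $\log(1+\theta)$ at $D$, and no other nonzero entry.

For each $D$ with $|D|\ge2$ and $\gamma_D\ne0$, take $n_D=\max(1,\lceil\gamma_D/\log2\rceil)$ independent copies, with $\log(1+\theta)=\gamma_D/n_D$. Multiply all these vectors. The product has a generating process with structure $\K$, and it has the required interactions of order two and higher. Its main effect at $v$ is $-\sum_{D\in\mathcal{D}_v}n_D\log2$. This exceeds $\gamma_{\{v\}}$, because $n_D\log2\le\max(\gamma_D,0)+\log2$. Thinning each variable with a suitable probability in $(0,1)$ completes the construction.

\subsection*{Proof of Theorem~\ref{thm:chordal}}
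If (ii) holds, then $B(\G)\subseteq\F(\K)$, and Theorem~\ref{thm:main} gives $t^*(\K)\ge N^{-ab}$. If (i) holds, Proposition~\ref{prop:B} gives a $t>0$ with $T_t\M(\G)\subseteq L(\K)\subseteq\F(\K)$. Each $\gamma\in\M(\G)$ is then the limit of the points $n^{-1}T_t(n\gamma)\in\F(\K)$, and (ii) follows.

We next show (iii)$\Rightarrow$(ii). Let $\gamma\in\M(\G)$. It is enough to prove (\ref{eq:finner}) for rational packings, since the vertices of the polytope are rational. We may assume that only connected sets have positive weight. Indeed, a set $K$ meets at most one component of $E$, so passing the weight of $E$ to each of its components preserves both the packing condition and the right-hand side of (\ref{eq:finner}). Write $y_E=n_E/q$ with integers $n_E$ and $q$, and list each $E$ exactly $n_E$ times.

The cliques of a chordal graph can be arranged in a tree so that those containing any given node form a subtree; see \citet[Chap.~2]{lau:1996}. The cliques that meet a connected set then also form a subtree. As all cliques belong to $\K$, each lies in at most $q$ of the listed subtrees. Root the tree of cliques, and colour the listed subtrees in order of increasing depth of their top clique. If a subtree meets an earlier one, then the earlier one contains its top clique. Thus it meets at most $q-1$ earlier subtrees, and $q$ colours suffice to make subtrees of the same colour disjoint.

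Sets of the same colour meet no common clique, so they are disjoint and joined by no edge. The product of their mean parameters is therefore the mean parameter of their union, which is at least $\mu_D$. Multiplying over the $q$ colours gives $\prod_E\mu_E^{n_E}\ge\mu_D^q$, as required.

Finally, suppose that (iii) fails. We claim that there are connected sets $E_1,\dots,E_k$, with $k\ge2$, such that any two have a connected union and no $K\in\K$ meets them all. If a clique is not in $\K$, no member of $\K$ contains it, and we take its singletons. If there is a chordless cycle on $k\ge4$ nodes, we take the $k$ arcs obtained by deleting two consecutive nodes. Every node of the cycle belongs or is adjacent to each arc. Moreover, each $K$ meets the cycle within a single edge, and so misses some arc. This proves the claim.

Put $\log\mu_D=-1$ if $D$ contains some $E_i$, and $\log\mu_D=0$ otherwise. All the $E_i$ contained in $D$ lie in one component of $D$, so this defines a point of $\M(\G)$. The weights $y_{E_i}=1/(k-1)$ form a packing of $V$, for which (\ref{eq:finner}) would read $-1\le-k/(k-1)$. Hence (ii) fails.

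\subsection*{Proof of Theorem~\ref{thm:tree}}
We first prove the lower bound. Direct each edge $v\to w$ so that $N_{v|w}\le m$, and choose as root a node with no outgoing edge. For a node $v$ other than the root, let $N_v=N_{v|w}$, where $w$ is now the parent of $v$. Then $N_v=\prod_c(1+N_c)$, the product being over the children of $v$. These numbers increase towards the root and are at most $m$ at its children, so $N_v\le m$ throughout.

Let $X_V$ have a distribution in $B(\G)$. We process the nodes other than the root, children before parents. Processing $v$ creates a variable $U_v$ with $1+N_v$ possible values and a binary variable $X'_v$. At every stage the \emph{current tree} consists of the unprocessed nodes, which carry their $X_v$, and the processed nodes with an unprocessed parent, which carry their $U_v$. The other $U_v$ are called \emph{retired}. We maintain three properties:
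\begin{itemize}
\item[(a)] the current variables satisfy the independencies of the current tree;
\item[(b)] the retired variables are mutually independent and independent of the current variables;
\item[(c)] replacing $X_v$ by $X'_v$ at all processed nodes gives the original distribution, thinned with probability $1/N_v$ at each such node.
\end{itemize}

Suppose that all children $c$ of $v$ have been processed. The vector $Z=(U_c)_c$ has $N_v$ possible values. Let $Y$ collect the current variables other than $X_v$ and $Z$. By (a), $Y\ci Z$ and the entries of $Z$ are mutually independent. Using only $Y$ and fresh randomness, draw $U_v$ with
$$
\pr(U_v=z\mid Y=y)=N_v^{-1}\,\pr(X_v=1\mid Y=y,Z=z),
$$
where the right-hand side is read as zero if $\pr(Z=z)=0$. The remaining probability goes to one extra value. Set $X'_v=1(U_v=Z)$.

The triple $(Y,Z,X'_v)$ is distributed as $(Y,Z,X_v)$ with $X_v$ thinned with probability $1/N_v$. The earlier $X'_w$ are functions of $(Y,Z)$ and of the previously retired variables, which are independent of all variables in this step. Hence (c) persists. Since $Z\ci(Y,U_v)$, so does (b).

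For (a), only independencies that involve $U_v$ need checking. Let $A$ and $B$ index subvectors of $Y$, with $A\cup\{v\}$ and $B$ disjoint and joined by no edge. If $\pr(Z=z)>0$, then $Y\ci Z$ gives
$$
\pr(U_v=z,Y_A=y_A,Y_B=y_B)=\frac{\pr(X_v=1,Z=z,Y_A=y_A,Y_B=y_B)}{N_v\,\pr(Z=z)} .
$$
Before this step we had $(X_v,Z,Y_A)\ci Y_B$. The right-hand side is thus a function of $(z,y_A)$ times $\pr(Y_B=y_B)$. By subtraction the same holds for the extra value of $U_v$, so $(U_v,Y_A)\ci Y_B$.

At the end, (a) and (b) show that all the $U_v$ are mutually independent, and that the variable at the root depends on them only through those of its children. Place $U_v$ on the edge from $v$ to its parent. Each $X'_v$ is a function of the variables on the edges at $v$, so we have a generating process. Further thinning makes all reporting probabilities equal to $1/m$.

For the upper bound we may assume $m\ge2$. Put $d=\lceil2\log_2m\rceil$. There is an $m\times m$ matrix $H$ of zeros and ones that has at least $m^2/2$ ones and no $d\times d$ submatrix of ones. Indeed, a uniformly random matrix has the first property with probability at least $1/2$, and lacks the second with probability at most $\binom{m}{d}^2\,2^{-d^2}\le1/4$. For $\alpha,\beta\in[0,1]^m$ we claim that
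\begin{equation}\label{eq:rect}
\sum_{H_{ij}=1}\alpha_i\beta_j\le d\Big(\sum_i\alpha_i+\sum_j\beta_j\Big)+m^2\sum_{H_{ij}=0}\alpha_i\beta_j .
\end{equation}
Both sides are affine in each coordinate, so we may assume that $\alpha$ and $\beta$ indicate the rows and columns of a submatrix. If this submatrix contains a zero, the last term is at least $m^2$. Otherwise one of its sides is shorter than $d$, and the first term on the right suffices.

Let $0<t<t^*(\G)$ and $0<\eta<1$. Apply Lemma~\ref{lem:rare} to an edge attaining $m$, with $r=2$ and $k=m$. Take $\theta_{ij}=0$ if $H_{ij}=1$ and $\theta_{ij}=\eta-1$ otherwise. Expectations in (\ref{eq:rect}) give $m^2t^2/8\le dmt+m^4\eta$. Letting $\eta\to0$, we obtain $t\le8d/m\le16\log_2(2m)/m$.

\subsection*{Proof of Proposition~\ref{prop:sharp}}
In (i), the edge $\{i,i+1\}$ has $N_{i|i+1}=i$ and $N_{i+1|i}=p-i$, which gives the value of $m$ and the lower bound. For the upper bound we represent a generating process by integral operators, as in \citet{devalk:1993}. Let $p$ be large, $k=\lceil p/2-\sqrt p\,\rceil$ and $P=\{k,\dots,p-k+1\}$, so that $r\ge2\sqrt p$. For $0<t<t^*(\G)$, apply Lemma~\ref{lem:rare} with
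$$
A_i=\{i,\dots,k\},\qquad B_j=\{p-k+1,\dots,p-k+j\},\qquad\theta_{ij}=1(i=j)/2 .
$$
The $k\times k$ matrix $F$ with entries $(t/2)^r(1+\theta_{ij})$ has all its singular values at least $(t/2)^r/2$.

By the lemma, $F$ is a product of $r$ operators. The first maps $\phi\in L^2(W_1)$ to $\{\Ex(\alpha_i\phi)\}_i\in\mathbb{R}^k$, the last maps $x\in\mathbb{R}^k$ to $\sum_jx_j\beta_j$, and the others have kernels $h_l$. A function with values in $[0,1]$ and mean $t/2$ has second moment at most $t/2$. Hence the squared Hilbert--Schmidt norms are at most $kt/2$ for the two outer operators and at most $t/2$ for the others.

The product of the $k$ largest singular values of a compact operator is submultiplicative \citep{horn:1950}. Their geometric mean is at most $k^{-1/2}$ times the Hilbert--Schmidt norm. Therefore
$$
(t/2)^r/2\le(t/2)^{r/2}\,k^{-(r-2)/2},
$$
that is, $t\le2(2k)^{2/r}/k=\{4+o(1)\}/p$.

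In (ii), let $u$ and $v$ be the two central nodes, and let $x$ and $y$ denote the values at their leaves; each has $m=2^k$ possibilities. Under any distribution in $B(\G)$ the leaves are mutually independent, so each can be copied from the latent variable on its edge. Given $(x,y)$, the mean $a_x$ of $X_u$ depends only on $x$, the mean $b_y$ of $X_v$ depends only on $y$, and $F_{xy}=\pr(X_u=X_v=1\mid x,y)\le\min(a_x,b_y)$. We need a latent variable on the central edge that produces the values $ta_x$, $tb_y$ and $t^2F_{xy}$; the leaves can be thinned afterwards.

We use the grouping device of \citet{lupanov:1956}. Let $r=\lfloor k/2\rfloor$ and $n=\lceil m/r\rceil$, so that $2^r\le n$, and put $t=1/(3n)\ge r/(6m)$. Divide the values of $x$ into $n$ groups of size at most $r$. For every group $I$ and nonempty $R\subseteq I$, let the latent variable take the values $(I,R,s)$, $0<s<1$, with density $t^2$ in $s$. The total mass is at most $t^2n2^r\le1/9$. At such a value, set
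$$
X_u=1(x\in R,\ a_x>s),\qquad X_v=1\big(\{x'\in I:F_{x'y}>s\}=R\big).
$$
These values contribute exactly $t^2F_{xy}$ to the joint probability. Their contributions to the two means are at most $t^22^ra_x\le ta_x$ and $t^2nb_y\le tb_y$. Add a value of probability $1/3$ at which $X_v=0$ and the mean of $X_u$ is three times its deficit; this is possible because $3t\le1$. Add a similar value for $v$, and set $X_u=X_v=0$ on the remaining mass. This gives the required probabilities.

\section{Details on the application}\label{app:details}
Consider a distribution in the model of the chain on four nodes. Fix values $x$ of $X_1$ and $y$ of $X_4$, and write $F_{xy}=\pr(X_2=X_3=1\mid x,y)$. Put
\begin{align*}
\sigma&=\pr(X_2=1\mid x)+\pr(X_3=1\mid y),\\
S&=F_{xy}+F_{x,1-y}+F_{1-x,y}-F_{1-x,1-y}.
\end{align*}
By \citet{fine:1982}, a generating process exists if and only if $-1\le S-\sigma\le0$ for all four pairs $(x,y)$.

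We have $\sigma-1\le F_{xy}\le\sigma/2$ and $F_{x,1-y}+F_{1-x,y}\le\sigma$. Furthermore, $F_{x,1-y}-F_{1-x,1-y}\ge\pr(X_2=1\mid x)-1$, and the symmetric bound holds for $F_{1-x,y}$. Hence $3\sigma/2-2\le S\le3\sigma/2$. Thinning $X_2$ and $X_3$ replaces $S-\sigma$ by $t^2S-t\sigma$, which lies in $[-8/9,0]$ when $t=2/3$. Thinning $X_1$ and $X_4$ afterwards preserves the existence of a generating process, so $t^*(\G)\ge2/3$.

Conversely, numbers in $[0,1]$ satisfy
$$
\alpha_1\beta_1+\alpha_1\beta_2+\alpha_2\beta_1-\alpha_2\beta_2\le\alpha_1+\beta_1;
$$
see \citet{ch:1974}. For $0<t<t^*(\G)$, apply Lemma~\ref{lem:rare} to $P=\{2,3\}$ with $k=2$, and take expectations. Letting $\theta_{22}\to-1$ and the other $\theta_{ij}\to1$ gives $3t^2/2\le t$. Hence $t^*(\G)=2/3$.

\end{document}
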